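# Bandits with Side Observations: The Five Regret Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which each stage brings, with probability $\epsilon$, an additional observation at no cost. Degenne, Garcelon and Perchet showed that the regret of a $K$-armed problem then stops growing, at a level of order $\log(1/\epsilon)$. We determine how far this result extends, and when its rate can be improved, by classifying all Gaussian contextual bandit models with finitely many arms and a uniform gap.

For long horizons $T$, the minimax regret is either bounded uniformly in $\epsilon$, or of order $\log(1/\epsilon)$, $\log T$, $(\log T)/\epsilon$ or $T$. Nothing else occurs, and combinatorial conditions decide between the cases. A regret that is bounded in time equals, up to an additive $\log\log(1/\epsilon)$ term, that of the same model without free observations at horizon $1/\epsilon$.

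## 1 INTRODUCTION

In a stochastic bandit problem, an agent repeatedly pulls one of $K$ arms and sees the reward of that arm only. Her regret, the loss relative to the best arm, grows logarithmically with the number of stages. It would stay bounded if she saw every reward. Degenne et al. [2018] studied an intermediate feedback, in which a stage also provides a free sample of some arm with probability $\epsilon$. They found that every $\epsilon>0$ gives bounded regret. Relying on the free samples for all exploration costs $1/\epsilon$, whereas combining them with paid exploration costs only $\log(1/\epsilon)$.

The applications behind that model have more structure than $K$ unrelated means. An ad is shown to a particular user, and a relay is chosen in a particular state of the network. The agent then knows a class of functions, one of which maps contexts to mean rewards. For which classes do rare free observations bound the regret? Can structure lower the price to, say, $\log\log(1/\epsilon)$? Can it raise the price to $\log^2(1/\epsilon)$, to $\epsilon^{-1/2}$, or back to $1/\epsilon$?

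We answer these questions for every class.

- If bounded regret is possible under full information, it is possible for every $\epsilon>0$, at a price of order at most $\log(1/\epsilon)$. The order is smaller only when bounded regret needs no free observations at all.
- For these classes, free observations are worth as much as stopping the game at stage $1/\epsilon$, leading constant included.
- Every other class with sublinear regret is of one of two kinds. Either free observations change the regret by at most a constant factor, or the naive factor $1/\epsilon$ is unavoidable.

Section 2 gives the model and states the classification. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 gives examples, which show that the classification cannot be tightened. Proofs are in the appendix.

### 1.1 RELATED WORKS

Without contexts, free observations also appear in the decoupled model of Avner et al. [2012], which has one at every stage. Hou et al. [2026] consider an initial budget of free exploration. Bounded regret can also come from structure alone [Bubeck et al., 2013; Lattimore and Munos, 2014]. We take the notion of a decoy from Slivkins et al. [2025], who use it to characterize the failure of the greedy algorithm.

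The closest work on general classes has no free observations. Foster and Rakhlin [2020] show that a constant gap does not rule out $\sqrt T$ regret. For adversarial contexts, Foster et al. [2021] obtain logarithmic regret from the eluder dimension [Russo and Van Roy, 2013] and the size of the class, and prove that a weak variant of that dimension is necessary. Our ladders are their policy eluder sequences with a constant reference arm. Our silent ladders resemble their weak variant. We obtain a single necessary and sufficient condition, without assuming that the mean rewards can be learned. To our knowledge, the classification is new even for $\epsilon=0$.

For noiseless apple tasting [Helmbold et al., 2000], Raman et al. [2024] prove that the only rates are $1$, $\sqrt T$ and $T$. Their trees of width one are ladders. Neither of our two logarithmic regimes arises in that model.

Our proofs borrow the experts of Littlestone [1988] and Ben-David et al. [2009], applied to partial classes [Alon et al., 2021], and the abstaining learners of Li et al. [2008]. Ramsey's theorem was applied to eluder sequences by Li et al. [2022]. The block argument of Theorem 2 follows lower bounds for changing environments [Yu and Mannor, 2009; Garivier and Moulines, 2011].

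## 2 CONTEXTUAL BANDITS, FREE OBSERVATIONS AND REGIMES

### 2.1 THE MODEL

Fix $K\ge2$, a gap $\Delta\in(0,1]$, a set $\mathcal X$ of contexts and a class $\mathcal F$ of functions $f:\mathcal X\times[K]\to[0,1]$. Let $D_f$ be the set of contexts at which one arm, denoted $a_f(x)$, exceeds all the others by at least $\Delta$. Any statement about $a_f(x)$ includes the requirement that $x\in D_f$.

A *problem* is a function $f\in\mathcal F$ and a sequence $x_1,x_2,\ldots\in D_f$, both unknown and fixed in advance. At stage $t$ the agent sees $x_t$, pulls an arm $i_t$ and receives $X_t\sim\mathcal N(f(x_t,i_t),1)$. Then $Z_t\sim\mathrm{Ber}(\epsilon)$ is drawn. If $Z_t=1$, she gets free samples at the context $x_t$:

- a *passive* observer gets one from a uniformly random arm;
- an *active* observer gets one from an arm of her choice;
- a *full* observer gets one from every arm.

All draws are independent. The agent knows $\mathcal F,\Delta,\epsilon$ and the horizon $T$, which may be infinite. The minimax regret is
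$$R_T(\epsilon)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\sum_{t=1}^T\big[f(x_t,a_f(x_t))-f(x_t,i_t)\big].$$
We prove lower bounds for the full observer and upper bounds for the passive one, so all results hold for the three. The Gaussian model of Degenne et al., with means in $[0,1]$, is the case of one context and $\mathcal F=[0,1]^K$.

A *mistake* is a stage with $i_t\neq a_f(x_t)$, and costs between $\Delta$ and $1$. To *explore* is to pull a uniformly random arm. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(\mathcal F,K,\Delta)$ and may change from line to line. We set $1/0=\infty$.

### 2.2 THREE OBSTRUCTIONS

The first obstruction is the usual reason for exploring: the reward of an arm does not tell whether it is the best.

**Definition 1.** An *$\eta$-decoy* is a triple $(x,f,g)$ with $a_f(x)=a\ne a_g(x)$ and $|f(x,a)-g(x,a)|\le\eta$. The class *has decoys* if it has an $\eta$-decoy for every $\eta>0$.

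The second is that an arm may be the best for arbitrarily long and then cease to be.

**Definition 2.** A *ladder* of length $n$ is an arm $a$, contexts $x_1,\ldots,x_n$ and functions $f_1,\ldots,f_n\in\mathcal F$ such that
$$a_{f_i}(x_j)=a\ \text{ for } j<i,\qquad a_{f_i}(x_i)\ne a .$$
It is *$\eta$-silent* if the values $f_i(x_j,a)$, $j\le i\le n$, lie in one interval of length $\eta$. The class has *long ladders* if it has ladders of every length. It has *long silent ladders* if it has $\eta$-silent ladders of every length, for every $\eta>0$.

The third is Littlestone's obstruction to online learning.

**Definition 3.** Consider a complete binary tree in which each internal node carries a context and its two outgoing edges carry distinct arms. The class *realizes* the tree if, for each path from the root to a leaf, some $f$ has the arms of the path as best arms at the contexts of the path. Let $\dim\mathcal F$ be the supremum of the depths of realized trees. The class has *deep trees* if $\dim\mathcal F=\infty$.

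A tree of depth $Kn$ yields a ladder of length $n$. Indeed, fix a path, let $f_i$ realize a path that leaves it at its $i$-th node, and keep $n$ nodes at which the fixed path takes the same arm. Hence every class is of exactly one of the five types below.

### 2.3 THE CLASSIFICATION

**Theorem 1.** *For all $T\in\mathbb N^*$ and $\epsilon\in[0,1]$, the minimax regret is as follows.*

| Type | Condition | $R_T(\epsilon)$ |
|---|---|---|
| I | no long ladders, no decoys | $\le C$ |
| II | no long ladders, decoys | $\asymp\log(e\min\{T,1/\epsilon\})$ |
| III | long ladders, no long silent ladders, no deep trees | $\asymp\log(eT)$ |
| IV | long silent ladders, no deep trees | see (1) |
| V | deep trees | $\asymp T$ |

*For type IV,*
$$c\min\Big\{\sqrt T,\ \frac{\log(e+\epsilon^2T)}{\epsilon}\Big\}\le R_T(\epsilon)\le C\min\Big\{\sqrt{T\log(eT)},\ \frac{\log(eT)}{\epsilon}\Big\}.\tag{1}$$
*The bounds for types I and II also hold for $T=\infty$.*

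Both sides of (1) are of order $\log(eT)/\epsilon$ once $T\ge\epsilon^{-3}$. In general, each side is the exact rate of some class (Theorem 5).

Types II and III have the same regret when $\epsilon=0$. Free observations reveal that logarithmic regret has two different causes, and they remove only one of them.

## 3 LOWER BOUNDS

Almost no free observation arrives before stage $1/\epsilon$, so the argument of Lai and Robbins [1985] applies until then.

**Lemma 1.** *If $\mathcal F$ has decoys, then $R_T(\epsilon)\ge c\log(e\min\{T,1/\epsilon\})$.*

This bound stops growing because free samples eventually settle the one question that a decoy raises. A ladder can raise a new question at any time, and earlier samples say nothing about it.

**Theorem 2.** *If $\mathcal F$ has long ladders, then $R_T(\epsilon)\ge c\log(eT)$, even for $\epsilon=1$. If it has long silent ladders, then*
$$R_T(\epsilon)\ge c\min\Big\{\sqrt T,\ \frac{\log(e+\epsilon^2T)}{\epsilon}\Big\}.$$

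In a given ladder, the rewards at early contexts might announce when the best arm will change. Ramsey's theorem extracts a ladder in which they do not. The agent must then detect the change while keeping false alarms rare, which takes a logarithmic number of informative samples. In a silent ladder, pulling $a$ gives no such sample, so she must pay for each one or wait about $1/\epsilon$ stages for it.

The same kind of leak has to be removed from trees.

**Lemma 2.** *If $\mathcal F$ has deep trees, then $R_T(\epsilon)\ge\Delta T/2$.*

## 4 ALGORITHMS AND UPPER-BOUNDS

Without deep trees, one of polynomially many experts always names the best arm. A weighted vote among them, trained on free samples or on uniform exploration, gives the upper bound in (1).

**Lemma 3.** *If $\mathcal F$ has no deep trees, then $R_T(\epsilon)\le C\min\{\sqrt{T\log(eT)},\ \log(eT)/\epsilon\}$.*

### 4.1 CLASSES WITHOUT LONG LADDERS

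For these classes we build learners $L_m$, $m\ge1$, which on each context either name an arm or abstain. After an abstention, a learner can be *fed* a sample of a random arm. The learner $L_m$ needs $O(m)$ samples in its whole life, and the probability that it ever names a wrong arm is exponentially small in $m$.

> **Algorithm 1. Free observations as a horizon.**
>
> **Require:** integers $m_0,n$ and a bandit algorithm $\mathcal A$ for horizon $n$.
>
> At stage $t$:
> 1. Start $L_{m_0+t-1}$, and show $x_t$ to all started learners.
> 2. If some of them name an arm, follow the one with the largest index.
> 3. Otherwise let $\mathcal A$ play the stage. Once it has played $n$ stages, pull any arm instead.
> 4. If $Z_t=1$, feed the free sample to every learner that abstained.

The learners use only free samples. The algorithm $\mathcal A$ therefore faces an ordinary bandit problem, whose length is of order $\epsilon^{-1}\log(e/\epsilon)$.

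**Theorem 3.** *Suppose that $\mathcal F$ has no long ladders, and let $T\le\infty$.*

*(a) $R_T(\epsilon)\le C\log(e\min\{T,1/\epsilon\})$.*

*(b) For every $\epsilon>0$,*
$$\Big|R_T(\epsilon)-R_{\min\{T,\lceil1/\epsilon\rceil\}}(0)\Big|\le C\log\log(e^2/\epsilon).$$

*(c) If moreover $\mathcal F$ has no decoys, then $R_\infty(0)\le C$.*

For every class of type II, it follows that $R_\infty(\epsilon)/R_{\lceil1/\epsilon\rceil}(0)\to1$ as $\epsilon\to0$. Choosing the observed arm, or even observing all arms, gains at most a doubly logarithmic term.

### 4.2 CLASSES WITHOUT LONG SILENT LADDERS

It remains to show that silent ladders and trees are the only obstacles to logarithmic regret. Optimism does not apply directly, because the mean rewards may be impossible to learn even when the best arm is not.

We learn conditional statements instead. For each arm $a$ and each level $\nu$ of a finite grid, a *certifier* may declare: "if arm $a$ has mean close to $\nu$ at this context, then it is the best arm." The absence of long silent ladders forces certifiers to make progress. The agent does not know the current level, but a statistic $\psi_t$ of her reward indicates, on average, whether it is certified. She adjusts her exploration rate accordingly.

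> **Algorithm 2. Certified exploration.**
>
> Give weight $1$ to each expert. Start the certifiers and an auxiliary voter.
>
> At stage $t$:
> 1. Let $a_t$ be the arm with the largest total weight, and $p_t$ the fraction of the weight on other arms. Let $\hat a_t$ be the auxiliary vote.
> 2. Let $\mathcal U_t$ be the set of levels $\nu$ such that certifier $(a_t,\nu)$ does not certify $x_t$.
> 3. With probability $p_t/2$, explore and feed the voter. If in addition $\hat a_t=a_t$, feed the certifiers $(a_t,\nu)$, $\nu\in\mathcal U_t$.
> 4. If not exploring, pull $a_t$. Multiply the weight of each expert that did not name $a_t$ by $1+\lambda\psi_t(X_t)/(1-p_t/2)$.

The certifiers, $\psi_t$ and $\lambda$ are specified in Appendix B.4.

**Theorem 4.** *If $\mathcal F$ has neither deep trees nor long silent ladders, then $R_T(0)\le C\log(eT)$.*

Since $R_T(\epsilon)\le R_T(0)$, Lemmas 1–3 and Theorems 2–4 prove Theorem 1. In particular, any class with bandit regret $o(\sqrt T)$ has bandit regret $O(\log T)$.

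## 5 EXAMPLES

**Lipschitz classes.** Let $\mathcal X$ be a compact metric space and let every $f(\cdot,a)$ be $\ell$-Lipschitz. In a ladder, $f_i$ has different best arms at $x_j$ and $x_i$ when $j<i$. These contexts are thus at distance at least $\Delta/\ell$, so ladders have bounded length and Theorem 3 applies. The model of Degenne et al. is a special case. It is of type II when $\Delta\le1/2$, with the decoy $(\frac12,0,\ldots,0)$, $(\frac12,1,0,\ldots,0)$.

**Linear classes.** Let $K=2$ and $\Delta\le1/7$. Let $x$ and $\theta$ range over the unit ball of a nonzero Hilbert space, with $f_\theta(x,2)=(1+\langle\theta,x\rangle)/2$. Four types appear.

| | finite dimension | infinite dimension |
|---|---|---|
| $f_\theta(x,1)=1-f_\theta(x,2)$ | I | III |
| $f_\theta(x,1)=1/2$ | II | IV |

The perceptron mistake bound gives $\dim\mathcal F\le\Delta^{-2}$. Compactness excludes long ladders in finite dimension. In infinite dimension, take orthonormal vectors $e_0,e_1,\ldots$. Then $x_i=(e_0+e_i)/\sqrt2$ and $\theta_i=(2e_i-e_0)/\sqrt5$ form ladders for arm 1.

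In the second row, these ladders are silent, and $\theta=\pm x$ gives a decoy when $\|x\|=1$. In the first row, a best arm has mean at least $(1+\Delta)/2$ and the other arm at most $(1-\Delta)/2$. This excludes decoys and long silent ladders.

**Set classes.** A family of subsets $E\subset\mathcal X$ defines a class with $\Delta=1/2$ through $f_E(x,1)=1/2$ and $f_E(x,2)=\mathbb I\{x\in E\}$. Half-lines of $\mathbb R$ give type V, by binary search. Two other families show that neither side of (1) can be improved.

**Theorem 5.** *The singletons of $\mathbb N$ form a class of type IV whose regret has the order of the left side of (1), for all $T$ and $\epsilon$. Another set class of type IV has regret of the order of the right side, for all $T$ and $\epsilon$.*

## 6 CONCLUSION

The bounded regret found by Degenne et al. extends exactly to the classes without long ladders. Their rate $\log(1/\epsilon)$ can be improved exactly when there are also no decoys. The rates of their naive and refined algorithms, $1/\epsilon$ and $\log(1/\epsilon)$, are the only nontrivial dependencies on $\epsilon$ at long horizons.

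The classification concerns rates in $T$ and $\epsilon$ for a fixed class and gap, and its constants can be very large. It assumes Gaussian noise and contexts fixed in advance. We leave tied best arms and adaptively chosen contexts open.

## A LOWER BOUND PROOFS

We use two standard inequalities [Garivier et al., 2019; Lattimore and Szepesvári, 2020]. For laws $P,Q$ and an event $A$,
$$\mathrm{KL}(P,Q)\ge P(A)\log\frac1{Q(A)}-\log2,\tag{2}$$
$$P(A)+Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.\tag{3}$$

Fix a finite $T$ and an algorithm with regret at most $R$ on every problem, and put $M=1+R/\Delta$. In each case below, two functions have different best arms at a common context. Hence $R\ge\Delta/2$ and $M\le3R/\Delta$, so it suffices to bound $M$ from below.

To *round* a problem is to move each of its means by at most $\eta$. Mistakes are still counted against the original best arms. The divergence between the two laws is at most $T(K+1)\eta^2/2$. By Pinsker's inequality, the expected number of mistakes moves by at most $\eta T\sqrt{T(K+1)}$. We choose $\eta$ so that this is at most $1$. The algorithm then makes at most $M$ expected mistakes on every rounded problem.

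### A.1 Decoys: Proof of Lemma 1

Take an $\eta$-decoy, repeat its context, and round $g(x,a)$ to $f(x,a)$. Let $n=\min\{T,\lceil1/\epsilon\rceil\}$, so that $\epsilon n\le2$. Under $f$, only mistakes and free samples distinguish the two problems. Over $n$ stages, this gives $\mathrm{KL}(P_f,P_g)\le M/2+K$.

Let $A$ be the event that at least half of these $n$ pulls differ from $a$. By (3),
$$2M\ge\frac n2\big(P_f(A)+P_g(A^c)\big)\ge\frac n4e^{-M/2-K}.$$
Since $M\ge1$, we obtain $M\ge c\log(en)$. ∎

### A.2 Ladders: Proof of Theorem 2

Cut $[0,1]^K$ into finitely many cells of diameter at most $\eta$. In a very long ladder, colour each index $i$ by the cell of $f_i(x_i,\cdot)$, and each pair $j<i$ by the cell of $f_i(x_j,\cdot)$. Ramsey's theorem gives a ladder of length $T+1$ and vectors $u,v\in[0,1]^K$ such that we can round $f_i(x_j,\cdot)$ to $u$ for $j<i$, and $f_i(x_i,\cdot)$ to $v$.

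In the silent case, start from an $\eta$-silent ladder, take $u_a=v_a$ and set $\kappa=\epsilon$. Otherwise set $\kappa=1$. A stage at which $a$ is pulled contributes at most
$$\tfrac12(u_a-v_a)^2+\tfrac12\epsilon K\le K\kappa$$
to the divergence between the mean vectors $v$ and $u$.

Let $m=\lceil4M\rceil\le5M$. If $m>T$, then $M\ge T/5$ and we are done. Otherwise, form $n=\lfloor T/m\rfloor\ge T/(10M)$ consecutive blocks of $m$ stages. For $i\le n+1$, problem $i$ has function $f_i$, context $x_j$ in each block $j<i$, and context $x_i$ afterwards. Let $P_i$ be its rounded law.

Let $A_i$ be the event that an arm other than $a$ is pulled in block $i$. We have $\sum_{i\le n}P_{n+1}(A_i)\le M$, so some $i\le n$ satisfies $P_{n+1}(A_i)\le10M^2/T$. Also $mP_i(A_i^c)\le M$, so $P_i(A_i)\ge3/4$.

Stop the history when an arm other than $a$ is first chosen in block $i$, before its reward is seen, or else at the end of that block. Problems $i$ and $n+1$ have the same contexts until then, and the same means before block $i$. The divergence of the stopped laws is thus at most $5K\kappa M$. By (2),
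$$\tfrac34\log\frac{T}{10M^2}\le5K\kappa M+\log2,\qquad\text{so}\qquad T\le26M^2e^{7K\kappa M}.$$
If $\kappa M\le1$, this gives $M\ge c\sqrt T$. Otherwise it gives $e+\kappa^2T\le e^{C\kappa M}$. Hence $M\ge c\min\{\sqrt T,\kappa^{-1}\log(e+\kappa^2T)\}$, which proves both claims. ∎

### A.3 Trees: Proof of Lemma 2

Suppose that a union of $q$ classes of dimension at most $d$ realizes a tree of depth $n$. An expert of Lemma 4 below is right along at most one path, so $2^n\le q(Kn+1)^d$. Consequently, if a class of large enough dimension is split into $q$ parts, one part has dimension larger than $d$.

Cut $[0,1]^K$ into $q$ cells of diameter at most $\eta$. Call a realized tree *homogeneous* if each edge also carries a cell, and each path is realized by a function whose mean vector at each node lies in the cell of the edge taken.

We claim that for each $k$, every class of large enough dimension realizes a homogeneous tree of depth $k$. This is trivial for $k=0$. For the induction step, take the root $x$ of a deep tree, with arms $b,b'$. The subclasses $\{a_f(x)=b\}$ and $\{a_f(x)=b'\}$ both have large dimension. Split each according to the cell of $f(x,\cdot)$, keep a part of large dimension, and apply the induction hypothesis to it.

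Now draw a uniform path in a homogeneous tree of depth $T$. Present its contexts, and round each mean vector to a fixed point of its cell. What the agent sees before her $t$-th pull is independent of the direction of the $t$-th edge. She therefore errs with probability at least $1/2$. Letting $\eta\to0$ gives $R\ge\Delta T/2$. ∎

## B UPPER BOUND PROOFS

### B.1 Generalities

Let $\mathcal H$ be a class of partial maps from $\mathcal X$ to a set of at most $K$ labels, such as $\{a_f:f\in\mathcal F\}$. Its ladders and dimension are defined as before. The contexts lie in the domain of an unknown $h^*\in\mathcal H$. An *expert* is a deterministic rule that names a label from the contexts seen so far, the current one included. Lemmas 4 and 5 adapt arguments of Ben-David et al. [2009].

**Lemma 4.** *If $\dim\mathcal H\le d$, there are at most $(Kn+1)^d$ experts such that every $h\in\mathcal H$, on every sequence of at most $n$ contexts in its domain, agrees with one of them.*

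*Proof.* An expert is indexed by at most $d$ pairs (stage, label). It keeps the set $\mathcal G$ of maps that agree with its own past answers. If $\mathcal G\neq\emptyset$, at most one label $y$ satisfies $\dim\{h\in\mathcal G:h(x)=y\}=\dim\mathcal G$, where $\dim\emptyset=-1$. The expert names this label, or a default one if there is none, except at its listed stages, where it names the listed label.

Given $h$, list successively the stages at which the rule would disagree with $h$. Each one lowers $\dim\mathcal G$, so there are at most $d$. ∎

A *$\gamma$-signal* at $x$ is a random vector $s$, with entries in $[0,1]$ indexed by labels, such that $\mathbb E[s(h^*(x))-s(y)]\ge\gamma$ for all $y\ne h^*(x)$. The expectation is conditional on the past and on the decision to collect the signal. Hoeffding's lemma gives
$$\mathbb E\,e^{-\gamma(s(h^*(x))-s(y))}\le e^{-\gamma^2/2}.\tag{4}$$

A sample $X$ of a uniformly random arm $j$ provides the signal $s(b)=\mathbb I\{b=j,\ X\ge1/2\}$ for the best arm. It has $\gamma=\Delta/(3K)$, because the standard Gaussian density exceeds $1/3$ on $[-\frac12,\frac12]$. The *score* of a map or an expert is the sum, over the signals fed so far, of the entries of the labels it names.

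**Lemma 5.** *Take $N$ experts, one of which is always right. The* voter *weights each expert by $e^{\gamma\cdot\text{score}}$ and names the label of largest weight. The number $M$ of stages at which it is both wrong and fed satisfies $\mathbb E\,e^{cM}\le N$.*

*Proof.* Let $\Phi$ be the total weight divided by the weight of the correct expert. It starts at $N$ and is at least $1$. When the vote is wrong, at least half of the weight is on wrong labels. By (4), $\Phi e^{cM}$ is a supermartingale for $e^{-c}=(1+e^{-\gamma^2/2})/2$. ∎

*Proof of Lemma 3.* Follow the voter, with the experts of Lemma 4. If it is fed independently with probability $q$ at each stage, Lemma 5 and Jensen's inequality bound its expected number of wrong votes by $C\log(eT)/q$. Free samples give $q=\epsilon$. Exploring with probability $q=\sqrt{\log(eT)/T}$ costs at most $qT$ and gives the other bound. ∎

**Lemma 6.** *Suppose that the ladders of $\mathcal H$ have length at most $d$. For each $m\ge1$ there is a learner $L_m$ that names a label or abstains, and may be fed a $\gamma$-signal after an abstention. After $n_m\le Cm$ signals it never abstains again. The probability that it ever names a wrong label is at most $\delta_m=Ce^{-cm}$.*

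*Proof.* Let $k=\lceil4m/\gamma\rceil$ and $n_m=Kdk+1$. Among the maps defined at all fed contexts, call *plausible* those whose score is within $m$ of the maximum. The learner abstains if two plausible maps give different labels at the current context. Otherwise it names their common label, or a default one if none is defined there. After $n_m$ signals it always names the default label.

Since $\dim\mathcal H<K(d+1)$, Lemma 4 gives a number of experts polynomial in $m$ for the sequence $z_1,z_2,\ldots$ of fed contexts. For one expert, let $D$ be its number of errors on that sequence, and $G$ the score of $h^*$ minus its own. By (4), $e^{-\gamma G+\gamma^2D/2}$ is a supermartingale, so it ever reaches $e^{\gamma m}$ with probability at most $e^{-\gamma m}$. Thus, with probability at least $1-\delta_m$,
$$G>\gamma D/2-m\quad\text{for all experts, at all times.}$$
On this event $h^*$ is always plausible. Every plausible map has $G\le m$, and hence $D<k$. It remains to show that the limit of $n_m$ signals is not reached.

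Suppose it is. For each $j\le n_m$, some map $h_j$, plausible at that time, has $h_j(z_j)\ne h^*(z_j)$. Join $j$ to each $i<j$ with $h_j(z_i)\ne h^*(z_i)$. There are fewer than $k$ such indices, so greedy colouring of this graph uses at most $k$ colours. Some $d+1$ indices then share both their colour and their label under $h^*$. They form a ladder, a contradiction. ∎

**Lemma 7.** *For all $\ell,\tau>0$ there is $\Psi\ge1$ with the following property. Every $\ell$-Lipschitz $g:[0,1]\to[-1,1]$ has a* probe *of accuracy $\tau$: a continuous $\psi:\mathbb R\to[-\Psi,\Psi]$ such that $|\mathbb E\psi(X)-g(\mu)|\le\tau$ whenever $X\sim\mathcal N(\mu,1)$ and $\mu\in[0,1]$.*

*Proof.* By the Arzelà–Ascoli and Stone–Weierstrass theorems, a finite set of cosine polynomials approximates all such $g$ within $\tau$. For the polynomial $\sum_kc_k\cos(k\mu)$, take $\psi(X)=\sum_kc_ke^{k^2/2}\cos(kX)$, whose expectation is that polynomial. ∎

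### B.2 No Long Ladders: Proof of Theorem 3(a) and (b)

**Without free observations.** Follow $L_m$, and explore and feed it when it abstains. Over $n$ stages this costs at most $n_m+n\delta_m$. Taking $m=\lceil C\log(en)\rceil$ gives
$$R_n(0)\le C\log(en).\tag{5}$$

**Analysis of Algorithm 1.** Let $\epsilon>0$, and let $\mathcal A$ have regret at most $R_n(0)+1$. The stages given to $\mathcal A$ are determined by the free samples, which are independent of its rewards and its randomness. Conditionally on those samples it faces a fixed sequence of contexts, so it costs at most $R_n(0)+1$.

Let $W_m$ be the number of abstentions of $L_m$. Each is fed with probability $\epsilon$, so $W_m$ is dominated by a sum of $n_m$ independent geometric variables. In particular $\mathbb EW_m^2\le2n_m^2/\epsilon^2$.

When $L_m$ is followed, either $L_{m+1}$ abstains or it has not started, and the latter concerns one stage. By the Cauchy–Schwarz inequality, following wrong answers costs at most
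$$\sum_{m\ge m_0}\mathbb E\big[\mathbb I\{L_m\text{ errs}\}(1+W_{m+1})\big]\le\frac C\epsilon\sum_{m\ge m_0}m\sqrt{\delta_m}\le1$$
for a suitable $m_0=\lceil C\log(e/\epsilon)\rceil$.

If $\epsilon n\ge2n_{m_0}$, Chernoff's bound shows that the arbitrary pulls cost at most
$$\mathbb E(W_{m_0}-n)_+\le\sum_{w\ge n}e^{-\epsilon w/8}.$$
This is at most $1$ for a suitable $n$ of order $\epsilon^{-1}\log(e/\epsilon)$. Therefore
$$R_\infty(\epsilon)\le R_n(0)+3,\qquad n=\lceil C\epsilon^{-1}\log(e/\epsilon)\rceil.\tag{6}$$
Inequalities (5) and (6) prove (a). For (b), we show that the bandit regret varies slowly with the horizon.

**Lemma 8.** *For all integers $n,k\ge1$, $R_{nk}(0)\le R_n(0)+C\log(ek\log(en))$.*

*Proof.* Let $T=nk$, and take $\mathcal A$ as above. Cut time into $n$ blocks of $k$ stages. In each block, draw one stage uniformly and independently, and let $\mathcal A$ play it.

The *advice* at a stage $t$ of block $b$ is the arm that $\mathcal A$ would pull on $x_t$, given its random seed and its history in the first $b-1$ blocks. It does not depend on the draw in block $b$. The number $V$ of stages with wrong advice thus has expectation $k$ times the expected number of mistakes of $\mathcal A$. By (5), $\mathbb EV\le H:=Ck\log(en)$, with $C\ge1$.

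On the other stages follow $L_m$, exploring and feeding it when it abstains. Count the stages at which it names an arm different from the advice. If this count exceeds $H\log(eT)$, switch for good to the algorithm of (5). Choose $m=\lceil C\log(ek\log(en))\rceil$ so that $\delta_m\le1/(H\log(eT))$.

Define $V$ and the event $\{L_m\text{ errs}\}$ on the run that never switches. They are independent given the drawn stages. The regret has four parts.

- The stages of $\mathcal A$ cost at most $R_n(0)+1$.
- Exploration costs at most $n_m$.
- A wrong answer of $L_m$ either differs from the advice or matches wrong advice. Before the switch, these cost at most $\delta_m(H\log(eT)+1+H)\le3$.
- If $L_m$ never errs, a switch requires $V>H\log(eT)$. A switch thus has probability at most $\delta_m+1/\log(eT)$, and contributes at most $C$ by (5). ∎

**Putting the bounds together.** Let $n_1=\min\{T,\lceil1/\epsilon\rceil\}$. If $n_1=T$, then $R_T(\epsilon)\le R_{n_1}(0)$. Otherwise, (6) and Lemma 8 with $k=\lceil C\log(e/\epsilon)\rceil$ give the upper bound in (b).

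For the lower bound, let $k=\lceil\log(e/\epsilon)\rceil$ and $n=\lceil n_1/k\rceil$. With probability at least $1-(n-1)\epsilon\ge1-2/k$, no free sample precedes the $n$-th pull. Conditionally on this event, any algorithm is a bandit algorithm for $n$ stages. Since $R_n(0)\le Ck$ by (5), Lemma 8 gives
$$R_T(\epsilon)\ge(1-2/k)R_n(0)\ge R_n(0)-C\ge R_{n_1}(0)-C\log\log(e^2/\epsilon).\qquad∎$$

### B.3 No Decoys: Proof of Theorem 3(c)

For each arm $a$, let $\mathcal H_a$ consist of the maps $x\mapsto\mathbb I\{a_f(x)=a\}$, defined on $D_f$. Its ladders have bounded length. Indeed, a ladder for label $1$ is a ladder of $\mathcal F$. A very long ladder for label $0$ contains a long ladder of $\mathcal F$, by Ramsey's theorem with the colours $a_{f_i}(x_j)$.

Fix $\eta$ such that there is no $\eta$-decoy. Given $x$ and $a$, let $S=\{f(x,a):f\in\mathcal F,\ a_f(x)=a\}$ and
$$g(\mu)=\max\{-1,\ 1-2\,\mathrm{dist}(\mu,S)/\eta\},$$
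with $\mathrm{dist}(\mu,\emptyset)=\infty$. At the true mean of arm $a$, the function $g$ equals $1$ if $a$ is the best arm and $-1$ otherwise. Take a probe $\psi$ of accuracy $1/2$. A pull of $a$ then provides a $1/(2\Psi)$-signal for $\mathcal H_a$, namely $s(1)=1-s(0)=(1+\psi(X)/\Psi)/2$.

At stage $m$, start the learner $L_{a,m}$ of Lemma 6 for each class $\mathcal H_a$. The *rank* of arm $a$ at a stage is the largest $m$ such that $L_{a,m}$ answers $0$, or $0$ if there is none. Pull an arm of smallest rank, and feed those of its learners that abstained.

Let $m^*$ be the smallest positive integer such that no learner of index at least $m^*$ ever errs. Then $\mathbb Em^*\le1+K\sum_mm\delta_m\le C$. From stage $m^*$ on, the best arm has rank below $m^*$, and so does the pulled arm. At a mistake, $L_{i_t,m^*}$ can therefore answer neither $0$ nor $1$, so it abstains and is fed. The total number of mistakes is at most $m^*+Kn_{m^*}\le Cm^*$. ∎

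### B.4 No Long Silent Ladders: Proof of Theorem 4

Choose $d\ge1$ and $\eta>0$ such that $\dim\mathcal F\le d$ and no $\eta$-silent ladder has length $d+1$. Let $\rho=\eta/6$. The *levels* are the $J$ points of $\rho\mathbb Z\cap[0,1]$. Set
$$\alpha=\frac1{16KJ},\qquad\beta=\frac{\alpha^d}{3(d+1)},\qquad\tau=\frac{\beta}{3d2^d}.$$
The main weights and the auxiliary voter both use the $N\le(KT+1)^d$ experts of Lemma 4. By Lemma 5, with probability at least $1-1/T$ the voter is wrong on at most $M_0=C\log(eT)$ exploration stages.

#### B.4.1 The certifiers

Fix an arm $a$ and a level $\nu$. A list $z_1,\ldots,z_k$ of contexts, possibly empty, *protects* $x$ if no $g\in\mathcal F$ satisfies all of the following:

- $a_g(z_j)=a$ for every $j$;
- $a_g(x)\ne a$;
- $|g(\cdot,a)-\nu|\le3\rho$ at $z_1,\ldots,z_k$ and at $x$.

In any list of $d+1$ contexts, one is protected by the list of its predecessors. Otherwise the corresponding functions $g$ would form an $\eta$-silent ladder.

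Let $b_\nu(\mu)$ equal $1$ for $|\mu-\nu|\le2\rho$, equal $0$ for $|\mu-\nu|\ge3\rho$, and be linear in between. Let $\phi_\nu$ be a probe for it of accuracy $\tau$. For a stage $s$ fed to the certifier, put
$$\hat w_s=K\,\mathbb I\{i_s=a\}\,\phi_\nu(X_s),\qquad w_s=b_\nu(f(x_s,a))\,\mathbb I\{a_f(x_s)=a\}.$$
The agent observes $\hat w_s$, whose absolute value is at most a constant $\Psi_1\ge1$. Its conditional mean $\bar w_s$ is within $\tau$ of $b_\nu(f(x_s,a))$.

The certifier groups its fed stages into consecutive batches of size $m=\lceil C\log(eT)\rceil$. For $0\le k\le d$ and distinct complete batches $\mathcal B_1,\ldots,\mathcal B_k$ in chronological order, define
$$\Gamma_w(x)=m^{-k}\sum_{s_1\in\mathcal B_1,\ldots,s_k\in\mathcal B_k}w_{s_1}\cdots w_{s_k}\,\mathbb I\{x_{s_1},\ldots,x_{s_k}\text{ protects }x\}.$$
Define $\Gamma_{\hat w}$ and $\Gamma_{\bar w}$ in the same way. The certifier *certifies* $x$ if $\Gamma_{\hat w}(x)\ge2\beta$ for some choice of batches already complete.

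**Lemma 9.** *If the constant in $m$ is large enough, the following hold for all certifiers on an event $\mathcal E$ of probability at least $1-2/T$. The bound $M_0$ also holds on $\mathcal E$.*

*(i) If $x_t$ is certified and $|f(x_t,a)-\nu|\le3\rho$, then $a_f(x_t)=a$.*

*(ii) If the certifier is fed $r$ stages, their weights satisfy $\sum_sw_s\le\alpha r+(d+1)m$.*

*Proof.* We first show that $|\Gamma_{\hat w}(x_t)-\Gamma_w(x_t)|\le\beta$ for all $t$ and all choices of batches.

Fix $1\le j\le k\le d$, a stage $t$, and stages $s_l\in[T]$ for $l\ne j$. The indicator in $\Gamma(x_t)$ becomes a function $\chi$ of $s_j$. There are at most $d^2T^d$ such functions, and they are deterministic because the contexts are fixed in advance.

Whether a stage joins a batch is decided before its arm is drawn. For each $\chi$ and each batch $\mathcal B$, the Azuma–Hoeffding inequality therefore gives
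$$\mathbb P\Big\{\Big|\sum_{s\in\mathcal B}(\hat w_s-\bar w_s)\chi(s)\Big|>\zeta m\Big\}\le2e^{-m\zeta^2/(2\Psi_1^2)},\qquad\zeta=\frac{\beta}{3d\Psi_1^d}.$$
There are $KJ$ certifiers, each with at most $T$ batches. For a large enough constant in $m$, no such deviation occurs, with probability at least $1-1/T$. Let $\mathcal E$ be the intersection of this event with the bound on the voter.

On $\mathcal E$, replacing $\hat w$ by $\bar w$ one batch at a time gives
$$|\Gamma_{\hat w}-\Gamma_{\bar w}|\le d\Psi_1^d\zeta=\beta/3.$$
Every fed stage has $\hat a_s=a$, so $a$ fails to be the best arm on at most $M_0$ of them. The average of $|\bar w_s-w_s|$ over a complete batch is thus at most $\tau+M_0/m\le2\tau$, once $m\ge M_0/\tau$. Since $|\bar w_s|\le2$, the same replacement gives
$$|\Gamma_{\bar w}-\Gamma_w|\le d2^d\cdot2\tau=2\beta/3.$$

(i) If $x_t$ is certified, then $\Gamma_w(x_t)>0$. Some list of contexts with positive weights therefore protects $x_t$. Take $g=f$ in the definition of protection.

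(ii) Call a complete batch *heavy* if its average weight $w$ is at least $\alpha$. Suppose that there are $d+1$ heavy batches. Draw one stage $s_j$ from each, independently and with probability proportional to $w$. One of the drawn contexts is always protected by its predecessors. Hence there are $k\le d$ and a value $s$ of $s_{k+1}$ such that $x_{s_1},\ldots,x_{s_k}$ protects $x_s$ with probability at least $1/(d+1)$.

For the first $k$ heavy batches, this gives $\Gamma_w(x_s)\ge\alpha^d/(d+1)=3\beta$. These batches were complete before stage $s$. So $x_s$ was certified and stage $s$ was not fed, a contradiction. There are thus at most $d$ heavy batches, and at most one incomplete batch. ∎

#### B.4.2 The regret

Let $g_t(\mu)$ equal $1$ if $\mathrm{dist}(\mu,\mathcal U_t)\le\rho$, equal $-1$ if this distance is at least $2\rho$, and be linear in the distance in between. Let $\psi_t$ be a probe for $g_t$ of accuracy $1/4$. These probes share a bound $\Psi_2\ge1$. Set $\lambda=1/(16K\Psi_2^2)$.

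Let $\xi_t=0$ at exploration stages and $\xi_t=\psi_t(X_t)/(1-p_t/2)$ otherwise. Then $|\lambda\xi_t|\le1/2$ and $\lambda\xi_t^2\le1/(4K)$. The conditional mean $\bar\xi_t$ is within $1/4$ of $g_t(\mu_t)$, where $\mu_t=f(x_t,a_t)$.

Define two indicators, both determined before stage $t$ is played:
$$F_t=\mathbb I\{a_t\ne a_f(x_t)\},\qquad B_t=\mathbb I\{a_t=a_f(x_t),\ \mathrm{dist}(\mu_t,\mathcal U_t)<2\rho\}.$$
Stage $t$ multiplies the total weight by $1+\lambda p_t\xi_t$, and the weight of the correct expert by $1+\lambda F_t\xi_t$. Compare these two weights at the end, using $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. Taking expectations gives
$$\mathbb E\sum_tY_t\le\frac{\log N}\lambda,\qquad\text{where } Y_t=(F_t-p_t)\bar\xi_t-\frac{F_t}{4K}.$$

On $\mathcal E$ there are three cases.

- If $F_t=1$, Lemma 9(i) shows that the level nearest to $\mu_t$ is in $\mathcal U_t$. Then $\bar\xi_t\ge3/4$. Since $1-p_t\ge1/K$, we get $Y_t\ge1/(2K)$.
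- If $F_t=B_t=0$, then $\bar\xi_t\le-3/4$ and $Y_t\ge3p_t/4$.
- If $B_t=1$, then $Y_t\ge-5p_t/4$.

In every case $Y_t\ge(F_t+p_t)/(4K)-2p_tB_t$. Outside $\mathcal E$, this inequality fails by at most $2$ per stage. Therefore
$$\frac1{4K}\,\mathbb E\sum_t(F_t+p_t)\le2\,\mathbb E\sum_tp_tB_t+C\log(eT).\tag{7}$$

The expected number of exploration stages with $B_t=1$ is $\frac12\mathbb E\sum_tp_tB_t$. On $\mathcal E$, at most $M_0$ of them have $\hat a_t\ne a_t$. Each of the others is fed to some certifier for which $w_t=1$. An exploration stage feeds at most $J$ certifiers, so summing Lemma 9(ii) over the certifiers gives
$$\tfrac12\,\mathbb E\sum_tp_tB_t\le M_0+\tfrac12\alpha J\,\mathbb E\sum_tp_t+KJ(d+1)m+2.$$
Since $\alpha J=1/(16K)$, substituting in (7) yields $\mathbb E\sum_t(F_t+p_t)\le C\log(eT)$. A mistake requires $F_t=1$ or an exploration, so this bounds the regret. ∎

## C PROOF OF THEOREM 5

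### C.1 Singletons

This class has dimension $1$. The contexts $i$ and the sets $\{i\}$ form silent ladders for arm 1, so it is of type IV. Only the upper bound needs proof.

For each context, keep $w=w_0\exp\big(\frac12\sum(X-\frac12)\big)$. The sum runs over the stages at which arm 2 was observed at that context, with one sample $X$ per stage. Pull arm 2 with probability $\min\{1,w\}$.

Where arm 2 has mean $0$, each update multiplies $w$ by a factor of expectation $e^{-1/8}$. These contexts therefore cause at most $w_0T$ expected mistakes in total.

At the context where arm 2 has mean $1$, let $w_r$ be the value after $r$ samples, so that $\mathbb E[1/w_r]=e^{-r/8}/w_0$. There is no mistake while $w_r\ge1$. Otherwise each visit brings the next sample with probability at least $\max\{w_r,\epsilon/2\}$. Altogether,
$$R_T(\epsilon)\le w_0T+\sum_{r\ge0}\min\Big\{\frac{e^{-r/8}}{w_0},\ \frac2\epsilon\Big\}.$$
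The choice $w_0=T^{-1/2}$ gives $C\sqrt T$. The choice $w_0=1/(\epsilon T)$ gives $C\epsilon^{-1}\log(e+\epsilon^2T)$.

### C.2 Random Sets

**Construction.** Let $T$ be large, and let $M$ be an integer with $\log T\le M\le\sqrt{T\log T}$. Put
$$p=M/T\le T^{-1/3},\qquad k=\lceil\tfrac14\log T\rceil,\qquad n=\lfloor e^{-5}k/p\rfloor.$$
Draw $T^3$ independent uniform subsets of $[T]$ of size $M$. With positive probability they have two properties.

1. No 15 points lie together in 15 of the sets. This fails with probability at most $T^{15}T^{45}p^{225}\le T^{-15}$.
2. For every $S\subset[T]$ with $|S|\le n$, at most a fraction $2/T$ of the sets have $k$ or more points in $S$. One set does so with probability at most $(enp/k)^k\le1/T$. By Hoeffding's inequality, the property fails with probability at most $2^Te^{-2T}$.

Fix such a family for each pair $(T,M)$, on disjoint copies of $[T]$. Take the union of these families and of the singletons of a further copy of $\mathbb N$.

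The resulting class has long silent ladders. To bound its dimension, consider a predictor that answers "outside $E$" except at points known to be in $E$. After 15 errors it has at most 14 candidate sets left. It then follows any remaining candidate, and each further error eliminates one. A tree of depth $r$ forces $r$ errors on any deterministic predictor, so the dimension is at most $29$. The class is of type IV.

**Lower bound.** Take $M=\lfloor\min\{\sqrt{T\log T},\ c_0\epsilon^{-1}\log T\}\rfloor$, with an absolute constant $c_0$ small enough that $\epsilon T\le n/12$. If $T$ is bounded or $M<\log T$, the desired bound follows from the first part of Theorem 2.

Otherwise, draw $E$ uniformly from the family for $(T,M)$ and present the contexts $1,\ldots,T$. Let $S$ consist of the first $n$ stages at which arm 2 is observed, by a pull or for free, or of all such stages if there are fewer.

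Let $P$ be the joint law of $E$ and the history. Let $Q$ be the joint law when arm 2 has mean $0$ everywhere. Under $Q$ the set $S$ is independent of $E$, so $Q\{|S\cap E|\ge k\}\le2/T$.

Stop the history after the $k$-th stage in $E$ at which arm 2 is observed, or at $T$. Each such stage gives at most two samples of arm 2, so the stopped laws have divergence at most $k$. By (2), for large $T$,
$$P\{|S\cap E|\ge k\}\le\frac{k+\log2}{\log(T/2)}\le\frac13.$$
By Markov's inequality, the probability that more than $n/4$ stages have $Z_t=1$ is also at most $1/3$. With probability at least $1/3$, neither event occurs, and there are two cases.

- If $|S|<n$, arm 1 is pulled on at least $M-k$ stages of $E$.
- If $|S|=n$, arm 2 is pulled on at least $3n/4-k$ stages outside $E$.

Both numbers are at least $cM$, because $\log T\le M\le\sqrt{T\log T}$ and $n\ge cT\log T/M$. Hence $R_T(\epsilon)\ge cM$, which matches Lemma 3. ∎
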